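\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hd}{\mathcal{H}_d}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Accuracy of Random Output Codes\\ with Independently Trained Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of classes $k$ is much larger than the dimension $d$, no halfspace does much better than chance on a column of a random output code. For this reason Daniely, Sabato and Shalev-Shwartz (2012) expected the method to fail even with long codes. We settle the question for the method as it is run, with each column trained separately. $(i)$ Plain risk minimization can reach zero multiclass error with $k^{1+4/d}\,\mathrm{polylog}\,k$ columns, although its binary errors tend to $1/2$. $(ii)$ Over all balanced distributions and all binary learners, the shortest successful length is of order $k^2$ for $d=1$, of order $k^{1+1/d}/\ln k$ for each fixed $d\ge2$, and of order $(k/d)\ln k$ for $24\ln k\le d\le k$.
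\end{abstract}

\section{Introduction}

A standard way to learn with many classes is to let binary classifiers vote. In the method of error-correcting output codes (ECOC) of \citet{db95}, each column of a sign matrix splits the $k$ classes into two groups. One classifier is trained per column, and an input receives the class whose row agrees best with the predictions. The matrix is often drawn at random. \citet{kd95} observed experimentally that the vote can correct the bias of the binary learner as well as its variance.

The usual guarantees require good binary classifiers. They bound the multiclass error through the average binary loss \citep{gs99,ass00} or the binary regret \citep{lb05}. \citet{jh98} showed that long random codes recover the Bayes rule when the binary learners return the true conditional probabilities. More recently, \citet{kumoi26} studied error exponents with noisy binary classifiers, and \citet{papa26} studied codewords that are themselves induced by hyperplanes. These analyses leave aside a known weakness of reductions: they may create binary problems that the base class cannot represent \citep{bdlm15}.

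\citet{dss12} showed that random codes create exactly such problems. If $d=o(k)$ and the classes are balanced, every halfspace in $\R^d$ has error close to $1/2$ on a random column. They also proved that codes shorter than $k/d$, up to logarithmic factors, fail however the halfspaces are chosen. Codes of length $\Omega(k)$ were left open, with the comment that the weakness of the binary classifiers ``seems to indicate that the ECOC method will still perform poorly''.

We show that this expectation is false, and we determine how long the code must be. Throughout, the classifier of a column is chosen without looking at the other columns. Our results therefore concern the predictor that the method outputs, rather than the best predictor that its decoder can express.

As in the analyses of majority votes by \citet{breiman01} and \citet{lacasse07}, we look at two moments of the margin instead of the error of the voters. For a random column, the margin between two classes has second moment exactly $2$. A first moment $\gamma>0$, however small, thus prevails after about $1/\gamma^2$ columns. We bound $\gamma$ from above by pairing classes that the learner rarely separates. Such pairings go back to \citet{cw89}, and their use in discrepancy theory to \citet{mww93}. We then give two efficient learners that attain the resulting bounds on the length. Finally, for risk minimization, we bound $\gamma$ from below by an exchange argument and the isoperimetric inequality of the cube.

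Section~\ref{sec:setting} recalls the method and the obstacle found by \citet{dss12}. Section~\ref{sec:general} states the optimal lengths and proves the lower bounds. Section~\ref{sec:upper} gives the matching learners, Section~\ref{sec:erm} treats risk minimization, and Section~\ref{sec:conclusion} concludes. The standard facts (F1)--(F6) are stated in Appendix~\ref{app}.

\section{Random Output Codes and Their Binary Problems}
\label{sec:setting}

The letters $c,C$ denote positive universal constants, and $c_d,C_d$ positive constants that depend only on $d$. Their values may change from line to line.

Let $\Hd$ consist of the two constant classifiers and of the maps $\R^d\to\{\pm1\}$ that equal $+1$ exactly on an open or closed halfspace. Let $k\ge2$, and let $D$ be a \emph{balanced} distribution on $\R^d\times[k]$, meaning that each class has probability $1/k$. A column $\sigma\in\{\pm1\}^k$ defines the binary risk
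$$\Risk_\sigma(h)=\P_{(x,y)\sim D}\big(h(x)\ne\sigma_y\big).$$
A random code of length $\ell\ge1$ has independent uniform columns $\sigma^1,\dots,\sigma^\ell$. Given classifiers $h^1,\dots,h^\ell\in\Hd$, the \emph{score} of class $j$ at $x$ is
$$V_j(x)=\sum_{t=1}^{\ell}\sigma^t_j\,h^t(x).$$
The method predicts the class of largest score, with ties going to the smallest index. This is Hamming decoding. Here is the obstacle, stated in expectation.

\begin{theorem}[after \citealp{dss12}]
\label{thm:dss}
For every balanced $D$ and a uniform column $\sigma$,
$$\E\inf_{h\in\Hd}\Risk_\sigma(h)\ \ge\ \tfrac12-C\sqrt{d/k}.$$
\end{theorem}
\begin{proof}
Draw one point $x_i$ from each class $i$. Then $1-2\Risk_\sigma(h)$ is the expectation of $\frac1k\sum_i\sigma_ih(x_i)$ over these points. Move the supremum over $h$ inside this expectation and apply (F2).
\end{proof}

\section{A General Setting for Independently Trained Columns}
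\label{sec:general}

\subsection{Columnwise Learners and Their Margins}

\begin{definition}
A \emph{columnwise learner} is a randomized map from columns $\sigma$ to classifiers $h\in\Hd$. It is run independently on each column, so the pairs $(\sigma^t,h^t)$ are i.i.d.\ copies of a pair $(\sigma,h)$. We write $\Risk_\ell$ for the probability of a multiclass error, taken over the example, the code and the learner. We write $\ell^*(k,d)$ for the least $\ell$ such that $\Risk_\ell\le1/4$ for some balanced $D$ and some columnwise learner.
\end{definition}

The learner may depend on $D$ in any way. The lower bounds below therefore also cover learners that share a training sample: it suffices to condition on the sample.

\begin{theorem}[Optimal length]
\label{thm:main}
We have
$$\ell^*(k,d)=\begin{cases}
\Theta(k^2)&\text{if }d=1,\\
\Theta_d\big(k^{1+1/d}/\ln k\big)&\text{if $d\ge2$ is fixed},\\
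\Theta\big((k/d)\ln k\big)&\text{if }24\ln k\le d\le k.
\end{cases}$$
Moreover, $\ell^*(k,d)=k^{1+1/d+o(1)}/d$ as $k\to\infty$, uniformly over $1\le d\le k$.
\end{theorem}

The proof is assembled in Section~\ref{sec:assemble}. It rests on the following quantity.

\begin{definition}
The \emph{margin} of class $i$ over class $j\ne i$ at $x$ is
$$\gamma_{ij}(x)=\E\big[(\sigma_i-\sigma_j)\,h(x)\big].$$
\end{definition}

Whatever the learner does, $(\sigma_i-\sigma_j)h(x)$ vanishes with probability $1/2$. Hence it equals $\pm2$ with probabilities $(1\pm\gamma_{ij}(x))/4$, and the margin determines its law.

\begin{lemma}
\label{lem:margin}
Let $\gamma=\gamma_{ij}(x)$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $\P(V_i(x)\le V_j(x))\le e^{-\ell\gamma^2/8}$.
\item[(b)] We have $\P(V_i(x)\ge V_j(x))=F_\ell(\gamma)$, where $F_\ell$ is a $\sqrt\ell$-Lipschitz function on $[-1,1]$ that depends only on $\ell$.
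\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Hoeffding's inequality. For (b), condition on the number $n$ of columns with $\sigma_i\ne\sigma_j$, whose law does not depend on $\gamma$. The probability becomes $\P(\mathrm{Bin}(n,p)\ge\lceil n/2\rceil)$ with $p=(1+\gamma)/2$. It is constant if $n=0$. Otherwise, with $a=\lfloor(n-1)/2\rfloor$, its derivative in $p$ is
$$n\binom{n-1}{a}p^{a}(1-p)^{n-1-a}\ \le\ n\cdot\frac{2^{n-1}}{\sqrt n}\cdot4^{-a}\ \le\ 2\sqrt n .$$
The derivative in $\gamma$ therefore lies in $[0,\sqrt\ell]$.
\end{proof}

We also use a standard variant of the maximal inequality for finite classes; see \citet{rz16} for bounds of this kind.

\begin{lemma}
\label{lem:select}
Let $W\subset\R^k$ be finite. Let $w$ be a random element of $W$ that may depend arbitrarily on the uniform column $\sigma$. Then $\E\ip{\sigma}{w}\le\sqrt{2\ln|W|\cdot\E\|w\|^2}$.
\end{lemma}
\begin{proof}
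For a fixed $w$ and $\lambda>0$, we have $\E\exp(\lambda\ip{\sigma}{w}-\lambda^2\|w\|^2/2)\le1$. For the random $w$, this expectation is therefore at most $|W|$. Jensen's inequality gives $\E\ip{\sigma}{w}\le\lambda^{-1}\ln|W|+\lambda\E\|w\|^2/2$, and we optimize over $\lambda$.
\end{proof}

In both lower bounds we draw one point $x_i$ from each class, independently of the code and of the learner, and condition on these points. Since $D$ is balanced, it suffices to bound $\frac1k\sum_ip_i$, where $p_i$ is the probability that the method predicts $i$ at $x_i$. For fixed points $x_1,\dots,x_k$ we write
$$h_i=h(x_i),\qquad \gamma_{ij}=\gamma_{ij}(x_i),\qquad \rho(i,j)=\P(h_i\ne h_j).$$
Then $\rho$ is a pseudometric on the classes, and
\begin{equation}
\label{eq:sum}
\gamma_{ij}+\gamma_{ji}=\E\big[(\sigma_i-\sigma_j)(h_i-h_j)\big].
\end{equation}

\subsection{A Lower Bound from Neighboring Classes}

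\begin{theorem}
\label{thm:pairs}
For every $k\ge8$, every balanced $D$ and every columnwise learner,
$$\Risk_\ell\ \ge\ \frac7{16}-C\sqrt{\frac{\ell\,d\ln k}{k^{1+1/d}}}\,.$$
If $d=1$, we also have $\Risk_\ell\ge\frac7{16}-C\sqrt\ell/k$.
\end{theorem}
\begin{proof}
Put $\varepsilon=240\,k^{-1/d}$. Let $\Pi$ be a maximal family of disjoint pairs $i<j$ with $\rho(i,j)<\varepsilon$. The unpaired classes are at mutual distance at least $\varepsilon$. If $\varepsilon\le1$, there are at most $(30/\varepsilon)^d\le k/8$ of them by (F3). If $\varepsilon>1$, there is at most one.

Consider $(i,j)\in\Pi$. A correct prediction at $x_i$ requires $V_i(x_i)\ge V_j(x_i)$, and a correct prediction at $x_j$ requires $V_i(x_j)<V_j(x_j)$. Since $\gamma_{ij}(x_j)=-\gamma_{ji}$, Lemma~\ref{lem:margin}(b) gives
$$p_i+p_j\ \le\ F_\ell(\gamma_{ij})+1-F_\ell(-\gamma_{ji})\ \le\ 1+\sqrt\ell\,|\gamma_{ij}+\gamma_{ji}|.$$
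Summing over the pairs, and bounding $p_i$ by $1$ for the unpaired classes, we obtain
\begin{equation}
\label{eq:acc}
\frac1k\sum_ip_i\ \le\ \frac9{16}+\frac{\sqrt\ell}{k}\,\Gamma,
\qquad\text{where }\Gamma=\sum_{(i,j)\in\Pi}|\gamma_{ij}+\gamma_{ji}|.
\end{equation}

Let $s_{ij}\in\{\pm1\}$ be the sign of $\gamma_{ij}+\gamma_{ji}$, which is not random. Define $w\in\R^k$ by $w_i=-w_j=s_{ij}(h_i-h_j)$ on each pair, and by $0$ elsewhere. By \eqref{eq:sum}, $\Gamma=\E\ip{\sigma}{w}$. If $N$ is the number of pairs separated by $h$, then
$$\|w\|^2=8N,\qquad \|w\|_1=4N,\qquad \E N\le\varepsilon k/2=120\,k^{1-1/d}.$$
By (F1), $w$ takes at most $2k^d$ values. Lemma~\ref{lem:select} thus gives $\Gamma\le C\sqrt{k^{1-1/d}\,d\ln k}$. For $d=1$ we also have $\Gamma\le\E\|w\|_1\le480$. Both claims now follow from \eqref{eq:acc}.
\end{proof}

\subsection{A Lower Bound from Distant Classes}

In high dimension, the difficulty is that the correct class must beat many competitors at once. Their scores all depend on the same classifiers, but most of them are almost pairwise independent.

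\begin{theorem}
\label{thm:many}
For every $\eta>0$ there are $b>0$ and $k_0$ with the following property. If $k\ge k_0$ and $\ell\le b\,k\min\{1,(\ln k)/d\}$, then $\Risk_\ell\ge1-\eta$ for every balanced $D$ and every columnwise learner.
\end{theorem}
\begin{proof}
We may assume $b\le1$ and $k\ge8$. If $\ell<\ln k$, the decoder outputs at most $2^\ell\le k^{0.7}$ different classes, which proves the claim. So let $\ell\ge\ln k$ and put $\tau=a\sqrt{\ell\ln k}$. By (F4), we can fix a universal $a\in(0,1]$ such that a sum of $\ell$ uniform signs is at least $\tau$ with probability at least $ck^{-1/4}$.

Fix $i$, and let $Z_j=\sigma_jh_i$ and $\mu_j=\E Z_j$. The $\sigma_j$ are orthonormal, so Bessel's inequality gives $\sum_j\mu_j^2\le1$. Hence $J=\{j\ne i:\mu_j^2\le2/k\}$ has at least $k/2-1$ elements. For $j\in J$, let $A_j$ be the event $V_j(x_i)\ge\tau$.

Under the law of $Z_j$, the likelihood ratio of a uniform sign has second moment $1/(1-\mu_j^2)\le e^{4/k}$. Applying the Cauchy--Schwarz inequality to $\ell$ independent copies gives
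$$ck^{-1/4}\le\sqrt{\P(A_j)\,e^{4\ell/k}},\qquad\text{so}\qquad\P(A_j)\ge ck^{-1/2}.$$
For distinct $j,j'\in J$, we have $\E Z_jZ_{j'}=\E\sigma_j\sigma_{j'}=0$. For all signs $z,z'$, it follows that
$$\P(Z_j=z,\,Z_{j'}=z')=\frac{1+z\mu_j+z'\mu_{j'}}4\ \le\ \Big(1+\frac8k\Big)\P(Z_j=z)\,\P(Z_{j'}=z').$$
Taking products over the columns, $\P(A_j\cap A_{j'})\le e^{8\ell/k}\P(A_j)\P(A_{j'})$. The number of events $A_j$ that occur has mean at least $c\sqrt k$. By Chebyshev's inequality, none occurs with probability at most $e^{8\ell/k}-1+C/\sqrt k$.

If some $A_j$ occurs, a correct prediction at $x_i$ requires $V_i(x_i)\ge\tau$. We have $\E|V_i(x_i)|\le\ell\,|\E\sigma_ih_i|+\sqrt\ell$. Also, $\sum_i|\E\sigma_ih_i|\le C\sqrt{dk}$ by (F2), since multiplying the $\sigma_i$ by fixed signs preserves their law. Markov's inequality now yields
$$\frac1k\sum_ip_i\ \le\ e^{8\ell/k}-1+\frac C{\sqrt k}+C\sqrt{\frac{\ell d}{k\ln k}}+\frac C{\sqrt{\ln k}}\,.$$
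This is at most $\eta$ when $b$ is small enough and $k$ is large enough.
\end{proof}

\section{Specializations to Two Halfspace Learners}
\label{sec:upper}

Both learners represent class $j$ by a center $z_j\in\R^d$ and run in polynomial time in the regime where we use them. The guarantees hold for arbitrary $D$ and compare the vote with a rule based on the centers. When each class is a point mass at its center, the learners need nothing beyond the binary problem itself.

\subsection{Low Dimension: The Most Unbalanced Slab}

Let the centers lie in the unit ball, at mutual distances at least $\Delta$, where $0<\Delta\le1/2$. Consider the widths $w_t=2^t\Delta$, for the integers $t\ge0$ such that $w_t\le4$. The open balls of radius $\Delta/2$ around the centers are disjoint. By comparing volumes, a slab of width $w_t$ contains at most $n_t$ centers, where $n_t$ is an odd integer with
$$w_t\Delta^{-d}\le n_t\le C_d\,w_t\Delta^{-d}.$$
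Given a column $\sigma$, the \emph{slab learner} proceeds as follows. The random partition in its first step is of the kind used for hashing by \citet{diim04}.
\begin{enumerate}
\item Draw $t$ with probability $\pi_t$ proportional to $2^{-t/8}$. Draw a uniform unit vector $u$ and a uniform offset $b\in[0,w_t)$. Assign each point $x$ to the slab $s(x)=\lfloor(\ip{u}{x}+b)/w_t\rfloor$. The $N_t=2\lceil1/w_t\rceil+1$ slabs with $|s|\le\lceil1/w_t\rceil$ cover the unit ball.
\item For each of these slabs, let $T_s$ be the sum of the $\sigma_j$ with $s(z_j)=s$, padded with fresh uniform signs to exactly $n_t$ terms.
\item Let $s^*$ maximize $|T_s|$, with ties broken uniformly. Choose one of the halfspaces $\{x:s(x)\ge s^*\}$ and $\{x:s(x)\le s^*\}$ by a fair coin. Predict $\sign(T_{s^*})$ on it and the opposite sign elsewhere.
\end{enumerate}
Put $\Lambda=\ln(1/\Delta)$ if $d\ge2$, and $\Lambda=1$ if $d=1$.

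\begin{theorem}
\label{thm:slab}
Let $\theta,\delta\in(0,1]$. Call $(x,y)$ \emph{clear} if $\|x\|\le1$ and $\|x-z_j\|\ge(1+\theta)\|x-z_y\|$ for all $j\ne y$. For every $D$, the slab learner satisfies
$$\Risk_\ell\le\P_D\big((x,y)\text{ is not clear}\big)+\delta
\qquad\text{whenever}\qquad
\ell\ \ge\ \frac{C_d\ln(2/\delta)}{\theta^2\,\Delta^{d+1}\Lambda}\,.$$
\end{theorem}
\begin{proof}
Fix a clear example $(x,y)$. Averaged over the coin, $h(x)$ equals $\sign(T_{s^*})\,\I[s(x)=s^*]$. Condition on $t,u,b$, so that the $T_s$ are i.i.d.

If $s(z_j)\ne s(x)$, negate all the terms of $T_{s(x)}$. This preserves $\sigma_j$ and every $|T_s|$, so the conditional expectation of $\sigma_jh(x)$ is $0$. If $s(z_j)=s(x)$, symmetry among the terms and among the slabs shows that it is
$$a_t=\frac{\E\max_s|T_s|}{n_tN_t}\,.$$
Given $t$ and $u$, the points $x$ and $z_j$ share a slab with probability $(1-|\ip{u}{x-z_j}|/w_t)_+$. With $r_j=\|x-z_j\|$ and $\kappa(r)=\E(1-r|u_1|)_+$, we obtain
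\begin{equation}
\label{eq:kernel}
\gamma_{yj}(x)=\sum_t\pi_ta_t\big(\kappa(r_y/w_t)-\kappa(r_j/w_t)\big).
\end{equation}

Next we bound $a_t$. Since $3\le N_t\le14/w_t$, (F4) gives $a_t\ge c\,w_t\min\{1,\sqrt{(\ln N_t)/n_t}\}$. For $d=1$, this is at least $c\,w_t/\sqrt{n_t}$. For $d\ge2$, we have $n_t\ge1/\Delta\ge c\ln N_t$, and also
$$\ln(1/\Delta)=\ln(1/w_t)+t\ln2\le(1+t)\ln N_t.$$
In both cases $a_t^2\ge c_d\,2^t\Delta^{d+1}\Lambda/(1+t)$. Since $\pi_t\ge c\,2^{-t/8}$, it follows that
$$(\pi_ta_t)^2\ \ge\ c_d\,2^{t/2}\,\Delta^{d+1}\Lambda.$$

Let $j\ne y$. All the terms of \eqref{eq:kernel} are nonnegative, because $\kappa$ is nonincreasing. We have $\Delta\le r_y+r_j\le2r_j$ and $r_j\le2$. The smallest $t$ with $w_t\ge r_j$, which we call $t(j)$, therefore satisfies $w_t\le2r_j\le4$. On $[0,1]$ we have $\kappa(r)=1-r\,\E|u_1|$. Thus, for $t=t(j)$,
$$\kappa(r_y/w_t)-\kappa(r_j/w_t)=\frac{r_j-r_y}{w_t}\,\E|u_1|\ \ge\ \frac\theta4\,\E|u_1|.$$
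Hence $\gamma_{yj}(x)>0$ and $\ell\,\gamma_{yj}(x)^2/8\ge A\,2^{t(j)/2}$, where $A=c_d\,\ell\,\theta^2\Delta^{d+1}\Lambda$.

By comparing volumes again, at most $3^d2^{td}$ classes have $t(j)=t$. If $A\ge2$, Lemma~\ref{lem:margin}(a) bounds the probability of an error on $(x,y)$ by
$$\sum_{t\ge0}3^d2^{td}e^{-A2^{t/2}}\ \le\ e^{-A/2}\sum_{t\ge0}3^d2^{td}e^{-2^{t/2}}\ =\ C_d\,e^{-A/2}.$$
This is at most $\delta$ for the stated $\ell$.
\end{proof}

\subsection{High Dimension: The Signed Sum of the Centers}

Let $v\ge1$ be an upper bound on the eigenvalues of $\sum_jz_jz_j^\top$. The \emph{sum learner} draws a standard Gaussian $g$ and returns
$$h(x)=\sign\Big(\sum_j\sigma_j\ip{z_j}{x}+\sqrt v\,g\Big).$$

\begin{theorem}
\label{thm:sumlearner}
Let $\theta,\delta\in(0,1]$. Now call $(x,y)$ \emph{clear} if $\|x\|\le1$ and $\ip{z_y-z_j}{x}\ge\theta$ for all $j\ne y$. For every $D$, the sum learner satisfies $\Risk_\ell\le\P_D((x,y)\text{ is not clear})+\delta$ whenever $\ell\ge Cv\,\theta^{-2}\ln(k/\delta)$.
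\end{theorem}
\begin{proof}
Fix a clear example and $j\ne y$. Let $S=\sum_{i\ne y,j}\sigma_i\ip{z_i}{x}$ and $\alpha=\ip{z_y-z_j}{x}$. Averaging over $\sigma_y$ and $\sigma_j$ gives
$$\gamma_{yj}(x)=\tfrac12\E\big[\sign(S+\sqrt vg+\alpha)-\sign(S+\sqrt vg-\alpha)\big]\ \ge\ \P\big(|S+\sqrt vg|<\theta\big).$$
Since $\E S^2\le v$, we have $|S|\le2\sqrt v$ with probability at least $3/4$. The density of $\sqrt vg$ is at least $c/\sqrt v$ on $[-3\sqrt v,3\sqrt v]$. Therefore $\gamma_{yj}(x)\ge c\,\theta/\sqrt v$. We conclude by Lemma~\ref{lem:margin}(a) and a union bound over $j$.
\end{proof}

\subsection{Matching the Lower Bounds}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:pairs} gives the first two lower bounds, and Theorem~\ref{thm:many} gives the third. Bounded values of $k$ are absorbed in the constants.

For the upper bounds, let class $j$ be a point mass at $z_j$, and take $\delta=1/4$. For fixed $d$, choose the centers on a grid in the unit ball, with spacing $\Delta=c_dk^{-1/d}$. Every example is clear with $\theta=1$, and Theorem~\ref{thm:slab} applies.

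For $24\ln k\le d\le k$, draw the centers uniformly from $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality, $\P(\ip{z_i}{z_j}>1/2)\le e^{-d/8}\le k^{-3}$ for $i\ne j$. Together with (F6), this shows that some choice has all these inner products at most $1/2$ and $v\le Ck/d$. Theorem~\ref{thm:sumlearner} then applies with $\theta=1/2$.

It remains to prove the uniform statement. Theorem~\ref{thm:pairs} gives $\ell^*(k,d)\ge c\,k^{1+1/d}/(d\ln k)$ for all $d$. The upper bound for $d\ge24\ln k$ has just been proved. If $d<24\ln k$, then $d=k^{o(1)}$. Since $\ell^*$ is nonincreasing in $d$, for every fixed $d_0$ we have
$$\ell^*(k,d)\le\ell^*(k,\min\{d,d_0\})\le C_{d_0}\,k^{1+1/d+1/d_0}.$$
As $d_0$ is arbitrary, the claim follows.
\end{proof}

\section{Specialization to Risk Minimization}
\label{sec:erm}

The learners above were designed with the vote in mind. We now consider the learner that simply minimizes its own binary risk.

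Let class $i$ be a point mass at $x_i$, and let $H\subseteq\{\pm1\}^k$ be the set of labelings of these points by the base class. Then $\Risk_\sigma(h)=\frac12-\frac1{2k}\ip{\sigma}{h}$. The \emph{risk minimizer} returns a uniformly random maximizer of $\ip{\sigma}{h}$ over $H$. This is also empirical risk minimization on any sample with equally many examples of each class.

\subsection{From Optimality to Margins}

The next theorem uses no geometry and applies to any base class that is closed under negation.

\begin{theorem}
\label{thm:erm}
Suppose that $H=-H$. For all $i\ne j$, the risk minimizer satisfies
$$\gamma_{ij}\ge0\qquad\text{and}\qquad\gamma_{ij}+\gamma_{ji}\ \ge\ c\,\frac{\rho(i,j)}{\sqrt k}\,.$$
\end{theorem}
\begin{proof}
Give the labelings $g\in H$ independent uniform priorities $\omega(g)\in[0,1)$. The risk minimizer can be realized as the unique maximizer of the \emph{value} $\ip{\sigma}{g}+\omega(g)$. Both claims are preserved by averaging, so we fix distinct priorities.

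Let $\xi$ denote the $k-2$ signs other than $\sigma_i$ and $\sigma_j$. Given $\xi$, let $f$ be the maximizer for $(\sigma_i,\sigma_j)=(+,-)$, and $f'$ the maximizer for $(\sigma_i,\sigma_j)=(-,+)$. By the definition of the margin and by \eqref{eq:sum},
\begin{equation}
\label{eq:swap}
\gamma_{ij}=\tfrac12\E[f_i-f'_i],\qquad
\gamma_{ij}+\gamma_{ji}=\tfrac12\E\big[(f_i-f_j)-(f'_i-f'_j)\big].
\end{equation}
If $f\ne f'$, adding their two strict optimality inequalities gives $f_i-f_j>f'_i-f'_j$. This excludes $(f_i,f'_i)=(-1,+1)$, since the left side would be at most $0$ and the right side at least $0$. Both integrands in \eqref{eq:swap} are thus nonnegative, which proves the first claim.

Call $g\in H$ \emph{split} if $(g_i,g_j)=(+,-)$. Define
$$A=\{\xi:f'\text{ is split}\},\qquad B=\{\xi:f\text{ is split}\}.$$
The second integrand in \eqref{eq:swap} is at least $2$ on $B\setminus A$, so $\gamma_{ij}+\gamma_{ji}\ge\P(B\setminus A)$. We need three properties of these sets.

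\emph{First, $B$ contains $A$ and all its neighbors in the cube.} Let $\xi\in A$, and let $g$ be a labeling that is not split. For the column $(-,+,\xi)$, the value of $f'$ strictly exceeds that of $g$. Changing $(\sigma_i,\sigma_j)$ to $(+,-)$ increases the difference by $2(2-(g_i-g_j))\ge4$. Changing one sign of $\xi$ decreases it by at most $4$. So $f'$ still beats every such $g$, and the new maximizer is split.

\emph{Second, $\P(A)\le1/2$.} Suppose that both $\xi$ and $-\xi$ lie in $A$, with split maximizers $f'$ and $f''$. Let $a=\ip{\xi}{f'}$ and $b=\ip{-\xi}{f''}$, the sums being taken outside $\{i,j\}$. Comparing $f'$ with $-f''$ gives $a-2\ge b+2$. Comparing $f''$ with $-f'$ gives $b-2\ge a+2$, a contradiction.

\emph{Third, $\P(B)\ge\P(h\text{ is split})$.} If the maximizer for $\sigma$ is split, setting $(\sigma_i,\sigma_j)=(+,-)$ raises its value at least as much as that of any other labeling. It remains the maximizer, so $\xi\in B$.

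The first two properties and (F5) give $\P(B\setminus A)\ge c\,\P(A)/\sqrt k$. Since $\P(B)=\P(A)+\P(B\setminus A)$, we get $\P(B\setminus A)\ge c\,\P(B)/\sqrt k$. By the third property,
$$\gamma_{ij}+\gamma_{ji}\ \ge\ c\,\P(h_i=+1,\,h_j=-1)/\sqrt k.$$
Exchanging $i$ and $j$ and averaging the two inequalities completes the proof.
\end{proof}

\begin{cor}
\label{cor:all}
Let the classes be point masses at any $k$ distinct points of $\R^d$, with $d\ge1$. Then risk minimization over $\Hd$ satisfies $\Risk_\ell\to0$ as $\ell\to\infty$.
\end{cor}
\begin{proof}
Fix $i\ne j$, and take a hyperplane through $x_i$ that contains none of the other points. Shifting it slightly gives two labelings $g^+,g^-\in H$ that differ only at $i$, with $g^\pm_i=\pm1$. We orient it so that $g^\pm_j=-1$. Let $\xi$ be their common restriction outside $\{i,j\}$.

For the column $(+,-,\xi)$, the labeling $g^+$ makes no mistake, so $f_i=+1$. For the column $(-,+,\xi)$, the labeling $g^-$ makes one mistake, and every labeling that is positive at $i$ makes at least one. Hence $f'_i=-1$ with positive probability over the priorities. The first integrand in \eqref{eq:swap} is always nonnegative, so $\gamma_{ij}>0$. Lemma~\ref{lem:margin}(a) concludes.
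\end{proof}

\subsection{Codes of Nearly Linear Length}

On a symmetric configuration, Theorem~\ref{thm:erm} gives an explicit length. Let $n\ge3$ be odd, let $m\ge1$, and put $k=n^m$ and $d=2m$. We index the classes by $v\in\mathbb Z_n^m$ and place them on a product of regular polygons:
$$x_v=\big(\cos(2\pi v_r/n),\ \sin(2\pi v_r/n)\big)_{r=1}^{m}\in\R^d.$$

\begin{theorem}
\label{thm:torus}
Let $\delta\in(0,1)$, and train each column by risk minimization over $\Hd$ on this distribution. If
$$\ell\ \ge\ C\,d^4\,k^{1+4/d}\,(\ln k)^2\ln(k/\delta),$$
then, with probability at least $1-\delta$, the resulting multiclass classifier has zero error.
\end{theorem}
\begin{proof}
Translations of $\mathbb Z_n^m$, negations of a coordinate and permutations of the coordinates all act on the points by isometries. They preserve $H$, and hence $\rho$ and the margins. The map $u\mapsto v+v'-u$ exchanges $v$ and $v'$, so $\gamma_{vv'}=\gamma_{v'v}$. Writing $\rho(v)=\rho(0,v)$, Theorem~\ref{thm:erm} gives
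\begin{equation}
\label{eq:sym}
\gamma_{vv'}\ \ge\ c\,\rho(v-v')/\sqrt k.
\end{equation}

We first compare $\rho(v)$ with $\rho(e_1)$, where $e_1,\dots,e_m$ are the coordinate vectors. On each polygon obtained by varying coordinate $r$, a halfspace is positive on an arc. If this arc is neither empty nor full, a shift by $1$ changes exactly two labels, and any nonzero shift changes at least two. Averaging over the polygons gives $\rho(te_r)\ge\rho(e_r)=\rho(e_1)$ for all $t\ne0$. Now suppose that $v_r\ne0$, and let $\bar v$ be $v$ with coordinate $r$ negated. Since $n$ is odd, $2v_r\ne0$. Therefore
\begin{equation}
\label{eq:near}
\rho(e_1)\le\rho(2v_re_r)=\rho(v,\bar v)\le\rho(v)+\rho(\bar v)=2\rho(v).
\end{equation}

Let $q\le1/2$ be the fraction of the points that receive the minority sign of $h$. By the triangle inequality, every distance is at most $mn\,\rho(e_1)$. Hence
\begin{equation}
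\label{eq:avg}
\E q\ \le\ \E[2q(1-q)]\ =\ \frac1{k^2}\sum_{v,v'}\rho(v,v')\ \le\ mn\,\rho(e_1).
\end{equation}

It remains to show that $\E q$ is not too small. The classes with $1\le v_1\le(n-1)/2$ are cut off by a halfspace, and their number lies between $k/3$ and $k/2$. Let $S$ be the sum of their signs, and $S'$ the sum of the other signs. Optimality gives $\ip{\sigma}{h}\ge|S|+|S'|$. By (F4), with probability at least $c$ we have both $S\ge\sqrt{k/3}$ and $S'\le-\sqrt{k/3}$. It follows that
$$\E\big[\ip{\sigma}{h}-|S+S'|\big]\ \ge\ c\sqrt k.$$
Let $w$ be $h$ minus the constant labeling with the majority sign of $h$. Then $\ip{\sigma}{h}-|S+S'|\le\ip{\sigma}{w}$ and $\|w\|^2=4qk$. Lemma~\ref{lem:select} and (F1) give $c\sqrt k\le C\sqrt{d\ln k\cdot k\,\E q}$, that is, $\E q\ge c/(d\ln k)$.

Combining this with \eqref{eq:sym}, \eqref{eq:near} and \eqref{eq:avg}, every margin $\gamma_{vv'}$ is at least $c/(d^2n\sqrt k\,\ln k)$. Since $n^2=k^{4/d}$, the result follows from Lemma~\ref{lem:margin}(a) and a union bound over the pairs of classes.
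\end{proof}

\begin{remark}
For $n=3$, the dimension is $d=2\log_3k$, and $k\,\mathrm{polylog}\,k$ columns give zero error with high probability. By Theorem~\ref{thm:dss}, each of these classifiers has expected binary risk $\frac12-O(\sqrt{(\ln k)/k})$. By Theorem~\ref{thm:many}, no columnwise learner succeeds with $o(k)$ columns on any balanced distribution in this dimension. Here risk minimization is therefore optimal up to logarithmic factors.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Binary errors close to $1/2$ do not prevent a random output code from being accurate, even when each classifier only minimizes its own risk. They do force the code to be long: with independent training, the optimal length is $k^{1+1/d+o(1)}/d$. We determined it up to constant factors in every fixed dimension and for $24\ln k\le d\le k$.

Our results for risk minimization are less complete. They assume point-mass classes and uniform tie-breaking. In a fixed even dimension, they place the best exponent of $k$ between $1+1/d$ and $1+4/d$. We do not know whether risk minimization attains the lower value, or whether a polynomial length always suffices in Corollary~\ref{cor:all}.

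\appendix
\section*{Appendix}
\section{The Standard Facts Used in the Proofs}
\label{app}

\begin{enumerate}
\item[(F1)] The class $\Hd$ induces at most $2\sum_{i\le d}\binom{k-1}{i}\le2k^d$ labelings on any $k$ points \citep{cover65}.

\item[(F2)] For any $x_1,\dots,x_k\in\R^d$, we have $\E\max_{h\in\Hd}\sum_i\sigma_ih(x_i)\le C\sqrt{dk}$. This is Dudley's bound for a class of VC dimension $d+1$ \citep[Section~8.3]{vershynin18}.

\item[(F3)] Let $h$ be a random element of $\Hd$, and let $0<\varepsilon\le1$. If $\P(h(x)\ne h(x'))\ge\varepsilon$ for all distinct points $x,x'$ of a set, then this set has at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$ elements. This is the packing bound of \citet{haussler95}, applied to the sets $\{h:h(x)=1\}$ indexed by $x$. Their VC dimension is at most $d$, because $d+1$ hyperplanes cut $\R^d$ into fewer than $2^{d+1}$ open cells.

\item[(F4)] A sum $S$ of $n$ independent uniform signs satisfies $\P(S\ge t)\ge c\,e^{-Ct^2/n}$ for $0\le t\le n$. This is the usual lower bound on the binomial tail. Taking $t=\min\{n,\sqrt{(n\ln N)/C}\}$ shows that the maximum of $N\ge3$ independent copies of $|S|$ has expectation at least $c\min\{n,\sqrt{n\ln N}\}$.

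\item[(F5)] Let $A\subseteq\{\pm1\}^N$ have uniform probability at most $1/2$. The points outside $A$ that have a neighbor in $A$ have probability at least $c\,\P(A)/\sqrt{N+1}$. This follows from the vertex-isoperimetric theorem of \citet{harper66}.

\item[(F6)] With probability at least $3/4$, a $d\times k$ matrix of independent uniform signs has operator norm at most $C(\sqrt d+\sqrt k)$ \citep[Theorem~4.4.5]{vershynin18}.
\end{enumerate}

\end{document}
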